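\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Inverse Cubic Rate of Accelerated Mirror Descent via a Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Zhang showed that accelerated mirror descent reduces the smallest squared gradient norm, and its constrained analogue, at the rate $o(1/k^3)$. Their result rests on two Lyapunov inequalities with separate proofs. We obtain both, with the same Lyapunov functions, constants and step sizes, from one three-line estimate containing a free translation $h$. The choice $h=0$ gives the constrained inequality, and $h=s\nabla f(x_k)$ gives the unconstrained one. The proof uses neither the smoothness of the conjugate function nor the cocoercivity inequality. For the Euclidean norm, a translation also extends the constrained rate to the step size $s=1/L$, which their result excludes.
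\end{abstract}

\noindent\textbf{Keywords:} Mirror descent $\cdot$ Lyapunov functions $\cdot$ Gradient minimization

\section{Introduction}

Large problems in machine learning are usually solved by first-order methods. The size of the gradient is a natural stopping test for these methods because, unlike the optimality gap, it can be observed. We study how fast it decreases for the problem
\[
\min_{x\in C}f(x),
\]
with $f$ convex and $L$-smooth, and $C$ closed and convex.

Mirror descent \cite{NY} adapts the gradient method to the geometry of $C$ by means of a $\sigma$-strongly convex function $\varphi$. Nesterov \cite{N05} combined it with his acceleration technique \cite{N83}. With step size $s>0$ and starting point $x_0=y_0=v_0=\nabla\varphi^*(z_0)$, the resulting scheme is
\begin{equation}\label{eq:amd}
\begin{split}
y_{k+1}&\in\argmin_{y\in C}\Big\{\inner{\nabla f(x_k),y-x_k}+\frac1{2s}\norm{y-x_k}^2\Big\},\\
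z_{k+1}&=z_k-\frac{(k+1)\sigma s}{2}\nabla f(x_k),\qquad v_{k+1}=\nabla\varphi^*(z_{k+1}),\\
x_{k+1}&=\frac{k+1}{k+3}\,y_{k+1}+\frac{2}{k+3}\,v_{k+1}.
\end{split}
\end{equation}
Nesterov took $z_0=0$ and $s=1/L$, and proved $f(y_k)-f(x^*)=O(1/k^2)$ by estimate sequences. Compact forms of this argument are due to Tseng \cite{T} and to Allen-Zhu and Orecchia \cite{AO}. Continuous-time interpretations were developed in \cite{SBC,KBB,WWJ}.

Rates for the gradient came later. For the unconstrained Euclidean method, the bound $\min_{i\le k}\norm{\nabla f(x_i)}^2=O(1/k^3)$ was obtained by Kim and Fessler \cite{KF} through performance estimation, and by Shi et al.\ \cite{SDJS} through high-resolution ODEs. Diakonikolas and Wang \cite{DW} gave a short potential-function proof, and Chen, Shi and Yuan \cite{CSY} simplified the analysis of \cite{SDJS} and reached $o(1/k^3)$. These arguments are built on the cocoercivity inequality
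\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\inner{\nabla f(x),y-x}+\frac1{2L}\norm{\nabla f(y)-\nabla f(x)}_*^2,
\end{equation}
as is the analysis of the optimized gradient method and its mirror version by Park, Park and Ryu \cite{PPR}. For FISTA, Li, Shi and Yuan \cite{LSY} used instead the slack that the descent lemma leaves when $s<1/L$.

The main result of Yuan and Zhang \cite[Theorems 4 and 5, Corollaries 4 and 5]{YZ} carries both mechanisms over to \eqref{eq:amd}. They prove two Lyapunov inequalities and deduce the following rates.
\begin{itemize}
\item[(a)] If $C=E$, the norm is Euclidean and $s\le1/L$, then $f(x_k)-f(x^*)=O(1/k^2)$ and $\min_{i\le k}\norm{\nabla f(x_i)}^2=o(1/k^3)$.
\item[(b)] For every $C$ and every norm, $f(y_k)-f(x^*)=O(1/k^2)$ if $s\le1/L$, and $\min_{i\le k}\norm{y_{i+1}-x_i}^2=o(1/k^3)$ if $s<1/L$.
\end{itemize}
Part (b) does not contain part (a): it bounds $f$ along a different sequence, and it gives no cubic rate at $s=1/L$.

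\subsection{Overview of contributions}
\begin{itemize}
\item We show that part (a) needs no Lyapunov computation of its own. Nesterov's inductive step compares the tangent plane at $x_k$ with $f$ at two points, $y_k$ and $x^*$. We translate both points by the same vector $h$. For $h=0$ the resulting inequality is the Lyapunov inequality of (b), and for $h=s\nabla f(x_k)$ it is that of (a). Sections~\ref{sec:md} to~\ref{sec:general} contain the complete proof.
\item Sections~\ref{sec:end} and~\ref{sec:high} give two supplements that the main proof does not use. The first extends the cubic rate in (b) to $s=1/L$ for the Euclidean norm. The second recovers the higher-order theorem of \cite{YZ}.
\end{itemize}

\subsection{Notations}
The setting is that of \cite{YZ}. The space $E$ is finite-dimensional, with norm $\norm\cdot$, dual $E^*$ and dual norm $\norm\cdot_*$. When the norm is Euclidean we identify $E^*$ with $E$. We write $f\in\mathscr F^1_L$ if $f$ is convex on $E$ with $L$-Lipschitz gradient. All we use about such a function is
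\begin{equation}\label{eq:sandwich}
0\le f(u)-f(x)-\inner{\nabla f(x),u-x}\le\frac L2\norm{u-x}^2 .
\end{equation}
The point $x^*$ minimizes $f$ over $C$. \emph{In all proofs we subtract a constant so that $f(x^*)=0$.}

The function $\varphi$ is closed and convex with domain $C$. The Bregman divergence associated with a subgradient $z\in\partial\varphi(v)$ is $D_\varphi(u,v)=\varphi(u)-\varphi(v)-\inner{z,u-v}$, and $\sigma$-strong convexity means $D_\varphi(u,v)\ge\frac\sigma2\norm{u-v}^2$. The symbol $\nabla\varphi^*(z)$ is used only as a name for the minimizer $v$ of $\varphi-\inner{z,\cdot}$ over $C$, so that $z\in\partial\varphi(v)$.

\section{Mirror Descent}\label{sec:md}

Consider a mirror step with arbitrary weight $a_k$ and direction $g_k\in E^*$,
\[
z_{k+1}=z_k-a_kg_k,\qquad v_k=\nabla\varphi^*(z_k),
\]
and put
\[
D_k(u)=D_\varphi(u,v_k)=\varphi(u)-\varphi(v_k)-\inner{z_k,u-v_k}.
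\]
The Lyapunov functions of \cite{YZ} contain the term $D_{\varphi^*}(z_k,z^*)$, where $\nabla\varphi^*(z^*)=x^*$. This term equals $D_k(x^*)$, as one sees by substituting $\varphi^*(z_k)=\inner{z_k,v_k}-\varphi(v_k)$ and $\varphi^*(z^*)=\inner{z^*,x^*}-\varphi(x^*)$. We work with $D_k(x^*)$ and do not need $z^*$ to exist.

The first lemma is a form of the three-point identity \cite{CT}.

\begin{lemma}\label{lem:const}
If $\ell$ is an affine function with slope $g_k$, then
\[
a_k\ell(x^*)+D_k(x^*)-D_{k+1}(x^*)=a_k\ell(v_{k+1})+D_k(v_{k+1}).
\]
\end{lemma}
\begin{proof}
The function $a_k\ell+D_k-D_{k+1}$ is affine on $C$ with slope $a_kg_k-z_k+z_{k+1}=0$. So it takes the same value at $x^*$ and at $v_{k+1}$, where $D_{k+1}$ vanishes.
\end{proof}

The second lemma is the tail argument used in \cite{CSY,YZ}.

\begin{lemma}\label{lem:tail}
Let $\gamma,p>0$. If $\E(k)\ge0$, $r_k\ge0$ and $\E(k+1)-\E(k)\le-\gamma(k+1)^pr_k$ for all $k\ge1$, then $\min_{1\le i\le k}r_i=o(1/k^{p+1})$.
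\end{lemma}
\begin{proof}
By telescoping, $\sum_i(i+1)^pr_i$ converges. Hence
\[
(k/2)^{p+1}\min_{1\le i\le k}r_i\le\sum_{i=\lfloor k/2\rfloor}^k(i+1)^pr_i\longrightarrow0.\qedhere
\]
\end{proof}

\section{Accelerated Mirror Descent}\label{sec:amd}

\subsection{A translated inequality for accelerated mirror descent}

Through Section~\ref{sec:end}, $f\in\mathscr F^1_L$, $\varphi$ is $\sigma$-strongly convex, and the iterates come from \eqref{eq:amd}. Set
\[
g_k=\nabla f(x_k),\qquad a_k=\frac{(k+1)\sigma s}2,\qquad A_k=\frac{k(k+1)\sigma s}4,\qquad\tau_k=\frac{a_k}{A_{k+1}}=\frac2{k+2}.
\]
Then $A_{k+1}=A_k+a_k$ and $x_k=(1-\tau_k)y_k+\tau_kv_k$. Replacing $v_k$ by $v_{k+1}$ gives the point
\[
w_k=(1-\tau_k)y_k+\tau_kv_{k+1}\in C.
\]
The tangent plane and the quadratic model at $x_k$ are
\[
\ell_k(u)=f(x_k)+\inner{g_k,u-x_k},\qquad Q_k(u)=\ell_k(u)+\frac1{2s}\norm{u-x_k}^2,
\]
and $y_{k+1}$ minimizes $Q_k$ over $C$.

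\begin{lemma}\label{lem:key}
For all $s>0$, $k\ge0$ and $h\in E$,
\begin{equation}\label{eq:key}
A_{k+1}\big[Q_k(y_{k+1})+\inner{g_k,h}\big]+D_{k+1}(x^*)\le A_kf(y_k+h)+a_kf(x^*+h)+D_k(x^*).
\end{equation}
\end{lemma}
\begin{proof}
We use in turn Lemma~\ref{lem:const}, strong convexity with $w_k-x_k=\tau_k(v_{k+1}-v_k)$, and $\sigma/\tau_k^2\ge A_{k+1}/s$:
\begin{equation}\label{eq:chain}
\begin{aligned}
A_k\ell_k(y_k)+a_k\ell_k(x^*)+D_k(x^*)-D_{k+1}(x^*)
&=A_{k+1}\ell_k(w_k)+D_k(v_{k+1})\\
&\ge A_{k+1}\ell_k(w_k)+\frac{\sigma}{2\tau_k^2}\norm{w_k-x_k}^2\\
&\ge A_{k+1}Q_k(w_k)\ \ge\ A_{k+1}Q_k(y_{k+1}).
\end{aligned}
\end{equation}
Adding $A_{k+1}\inner{g_k,h}$ to both ends turns $\ell_k(y_k)$ and $\ell_k(x^*)$ into $\ell_k(y_k+h)$ and $\ell_k(x^*+h)$. Now use $\ell_k\le f$.
\end{proof}

The chain \eqref{eq:chain}, including the point $w_k$, is the inductive step of \cite{N05,T}. What we add is the free vector $h$.

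\subsection{The unconstrained case with Euclidean norm}\label{sec:free}

The first Lyapunov function of \cite{YZ} is
\[
\E(k)=(k+1)(k+2)\sigma s\,[f(x_k)-f(x^*)]+4D_{k+1}(x^*).
\]

\begin{theorem}[{\cite[Theorem 4]{YZ}}]\label{thm:free}
Let $C=E$, let the norm be Euclidean, and let $0<s\le1/L$. Then for all $k\ge0$,
\[
\E(k+1)-\E(k)\le-\frac{(k+1)(k+2)\sigma s^2}2\norm{\nabla f(x_k)}^2 .
\]
Moreover, $\E(0)\le4D_\varphi(x^*,x_0)$.
\end{theorem}
\begin{proof}
Write $\delta_k=\frac s2\norm{g_k}^2$. Since $y_{k+1}=x_k-sg_k$, we have $Q_k(u)=f(x_k)-\delta_k+\frac1{2s}\norm{u-y_{k+1}}^2$. Take $h=sg_k$. By the upper bound in \eqref{eq:sandwich} and $\nabla f(x^*)=0$, the three terms of \eqref{eq:key} that contain $h$ satisfy
\begin{align*}
Q_k(y_{k+1})+\inner{g_k,h}&=f(x_k)+\delta_k,\\
f(y_k+h)\le Q_{k-1}(y_k+h)&=f(x_{k-1})-\delta_{k-1}+\delta_k\qquad(k\ge1),\\
f(x^*+h)&\le\delta_k .
\end{align*}
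As $A_{k+1}=A_k+a_k$, the terms $\delta_k$ cancel. For $k\ge1$ what remains, multiplied by $4$, is $\E(k)\le\E(k-1)-4A_k\delta_{k-1}$, which is the first claim. For $k=0$ we have $A_0=0$, and what remains is $\E(0)\le4D_0(x^*)$.
\end{proof}

\begin{corollary}[{\cite[Corollary 4]{YZ}}]
Under the assumptions of Theorem~\ref{thm:free},
\[
f(x_k)-f(x^*)\le\frac{\E(0)}{(k+1)(k+2)\sigma s}\le\frac{4D_\varphi(x^*,x_0)}{(k+1)(k+2)\sigma s},\qquad
\min_{0\le i\le k}\norm{\nabla f(x_i)}^2=o\Big(\frac1{k^3}\Big).
\]
\end{corollary}
\begin{proof}
Use $\E(k)\le\E(0)$ and $D_{k+1}\ge0$, and apply Lemma~\ref{lem:tail} with $p=2$.
\end{proof}

\subsection{The general case}\label{sec:general}

Now $C$ and the norm are arbitrary. The second Lyapunov function of \cite{YZ} is
\[
\E(k)=k(k+1)\sigma s\,[f(y_k)-f(x^*)]+4D_k(x^*).
\]

\begin{theorem}[{\cite[Theorem 5]{YZ}}]\label{thm:general}
For all $s>0$ and $k\ge0$,
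\[
\E(k+1)-\E(k)\le-\frac{(k+1)(k+2)(1-Ls)\sigma}2\norm{y_{k+1}-x_k}^2 .
\]
\end{theorem}
\begin{proof}
Take $h=0$ in \eqref{eq:key}. By \eqref{eq:sandwich}, $Q_k(y_{k+1})\ge f(y_{k+1})+\frac{1-Ls}{2s}\norm{y_{k+1}-x_k}^2$.
\end{proof}

The factor $\sigma$ on the right appears in the proof in \cite{YZ} but is missing from the statement there. It is necessary: multiplying $\varphi$, $\sigma$ and $z_0$ by $\varepsilon>0$ multiplies $\E$ by $\varepsilon$ and does not change $x_k$ or $y_k$.

\begin{corollary}[{\cite[Corollary 5]{YZ}}]\label{cor:general}
If $0<s\le1/L$, then for $k\ge1$,
\[
f(y_k)-f(x^*)\le\frac{4D_\varphi(x^*,x_0)}{k(k+1)\sigma s}.
\]
If $0<s<1/L$, then also $\min_{0\le i\le k}\norm{y_{i+1}-x_i}^2=o(1/k^3)$.
\end{corollary}
\begin{proof}
Use $\E(k)\le\E(0)=4D_\varphi(x^*,x_0)$ and $D_k\ge0$, and apply Lemma~\ref{lem:tail} with $p=2$.
\end{proof}

This completes the proof of the main result of \cite{YZ}.

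\subsection{The constrained case with step size $1/L$}\label{sec:end}

The decrease guaranteed by Theorem~\ref{thm:general} vanishes at Nesterov's step size $s=1/L$. However, the translation used in Section~\ref{sec:free} can be written as $h=x_k-y_{k+1}$, and in this form it makes sense under constraints.

\begin{theorem}\label{thm:end}
Let the norm be Euclidean, let $C$ be any closed convex set, and let $0<s\le1/L$. Then
\[
f(x_k)-f(x^*)\le\frac{4D_\varphi(x^*,x_0)}{k(k+1)\sigma s}\quad(k\ge1),\qquad
\min_{0\le i\le k}\norm{y_{i+1}-x_i}^2=o\Big(\frac1{k^3}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:end}. Convergence along the points where gradients are evaluated was recently studied by Wu et al.\ \cite{WZLO} for a related accelerated scheme. We do not know an earlier proof of the second assertion at $s=1/L$.

\subsection{Higher-order mirror descent}\label{sec:high}

Let $p\ge2$ be an integer, $q=p/(p-1)$ and $k^{(p)}=k(k+1)\cdots(k+p-1)$. The method of Wibisono, Wilson and Jordan \cite{WWJ} is
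\begin{equation}\label{eq:high}
x_{k+1}=\frac p{k+p}\,v_k+\frac k{k+p}\,y_k,\qquad z_{k+1}=z_k-csp\,(k+1)^{(p-1)}\nabla f(y_{k+1}),
\end{equation}
where $v_k=\nabla\varphi^*(z_k)$ and $x_0=y_0=v_0$. For a constant $M>0$, the points $y_k\in C$ are required to satisfy
\begin{equation}\label{eq:progress}
\inner{\nabla f(y_k),x_k-y_k}\ge Ms^{1/(p-1)}\norm{\nabla f(y_k)}_*^q\qquad(k\ge1).
\end{equation}

\begin{theorem}[{\cite[Theorem 6]{YZ}}]\label{thm:high}
Let $f$ be convex and differentiable, and suppose $D_\varphi(u,v)\ge\frac\sigma p\norm{u-v}^p$. If $0<c\le\frac{\sigma M^{p-1}}{p(p-1)^{p-1}}$, then \eqref{eq:high} and \eqref{eq:progress} imply
\[
f(y_k)-f(x^*)\le\frac{D_\varphi(x^*,x_0)}{cs\,k^{(p)}}\qquad(k\ge1).
\]
If the upper bound on $c$ is strict, then also $\min_{1\le i\le k}\norm{\nabla f(y_i)}_*^q=o(1/k^{p+1})$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. Lemma~\ref{lem:const} again takes the place of the smoothness of $\varphi^*$.

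\section{Discussion}

We have derived both Lyapunov inequalities of \cite{YZ} from \eqref{eq:key}, using only \eqref{eq:sandwich} and one application of the definition of strong convexity. The original proof treats the two cases separately. It uses the duality between strong convexity and smoothness, two smoothness inequalities for $\varphi^*$, a dual solution $z^*$, two instances of \eqref{eq:coco}, and a cancellation of the cross terms $\inner{g_k,g_{k+1}}$. None of these is needed here.

The shortest earlier arguments we know also cover one case each. The argument of \cite{N05,T}, with the slack retained as in \cite{LSY}, gives (b), and for that half we claim only a compact arrangement. The argument of \cite[Lemma 2.2]{DW} gives the Lyapunov inequality of (a) for quadratic $\varphi$. It quotes \eqref{eq:coco} twice and carries out its own mirror-step estimate and comparison of coefficients. In our proof, one substitution in the first argument replaces the whole second argument, for every $\varphi$. Testing a tangent plane at a point displaced by a gradient is also the textbook device for proving \eqref{eq:coco} \cite[Theorem 2.1.5]{N18}. The saving comes from making a single displacement inside Nesterov's step, where its cost cancels because $A_{k+1}=A_k+a_k$.

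The proof of Theorem~\ref{thm:end} expands a squared norm and so requires that norm to be Euclidean. We do not know whether the cubic rate holds at $s=1/L$ for every norm.

\appendix
\section{The Remaining Proofs in Section~\ref{sec:amd}}

\subsection{The Proof of Theorem~\ref{thm:end}}\label{app:end}

For $k\ge1$ define
\[
\E(k)=A_kQ_{k-1}(w_{k-1})+D_k(x^*).
\]
This is nonnegative, because $Q_{k-1}\ge f\ge0$ on $C$. Fix $k\ge1$, and put
\[
h=x_k-y_{k+1},\qquad\delta_k=f(x_k)-Q_k(y_{k+1})=\inner{g_k,h}-\frac1{2s}\norm h^2 .
\]
The point $y_{k+1}$ minimizes the $\frac1s$-strongly convex function $Q_k$ over $C$. Since $x_k\in C$ and $Q_k(x_k)=f(x_k)$, it follows that $\delta_k\ge\frac1{2s}\norm h^2$.

\medskip\noindent
Step 1: Translate $y_k$. Let $\lambda(u)=\inner{\nabla Q_{k-1}(y_k),u-y_k}$. Then $\lambda\ge0$ on $C$ by the optimality of $y_k$, and
\[
Q_{k-1}(u)=Q_{k-1}(y_k)+\lambda(u)+\frac1{2s}\norm{u-y_k}^2 .
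\]
As $\lambda$ is affine, $\lambda(y_k)=0$ and $\tau_k\le\tau_{k-1}\le1$,
\[
\lambda(y_k+h)=\lambda(x_k)-\lambda(y_{k+1})\le\tau_k\lambda(v_k)\le\tau_{k-1}\lambda(v_k)+(1-\tau_{k-1})\lambda(y_{k-1})=\lambda(w_{k-1}).
\]
Using $\ell_k\le f\le Q_{k-1}$ at the point $y_k+h$, we get
\begin{equation}\label{eq:gain}
\ell_k(y_k)+\delta_k=\ell_k(y_k+h)-\frac1{2s}\norm h^2\le Q_{k-1}(y_k)+\lambda(y_k+h)\le Q_{k-1}(w_{k-1}).
\end{equation}

\noindent
Step 2: Deduce the rates. Omit the last inequality in \eqref{eq:chain}, and use $\ell_k(x^*)\le0$ and \eqref{eq:gain}. This gives
\[
\E(k+1)\le A_k\ell_k(y_k)+D_k(x^*)\le\E(k)-A_k\delta_k .
\]
Since $A_k\ge\sigma s(k+1)^2/8$ and $\delta_k\ge\frac1{2s}\norm{y_{k+1}-x_k}^2$, Lemma~\ref{lem:tail} yields the cubic rate. The first inequality of the last display also holds for $k=0$, where it reads $\E(1)\le D_0(x^*)$. Finally, $0\le Q_k(y_{k+1})\le Q_k(w_k)$ and $A_k\le A_{k+1}$, so
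\[
A_kf(x_k)=A_k\delta_k+A_kQ_k(y_{k+1})\le A_k\delta_k+\E(k+1)\le\E(k)\le D_0(x^*).
\]
This is the bound on the function values. \qed

\subsection{The Proof of Theorem~\ref{thm:high}}\label{app:high}

Let $A_k=cs\,k^{(p)}$, $a_k=A_{k+1}-A_k=csp\,(k+1)^{(p-1)}$ and
\[
\E(k)=A_kf(y_k)+D_k(x^*)\ge0.
\]
Then $a_k=\frac p{k+p}A_{k+1}$, and hence $A_{k+1}x_{k+1}=A_ky_k+a_kv_k$.

\medskip\noindent
Step 1: Estimate one step. Let $\ell$ be the tangent plane of $f$ at $y_{k+1}$, let $g$ be its slope, and let $r=\norm{v_{k+1}-v_k}$. By $\ell\le f$, Lemma~\ref{lem:const} and Young's inequality,
\begin{align*}
\E(k)-D_{k+1}(x^*)&\ge A_k\ell(y_k)+a_k\ell(v_{k+1})+D_k(v_{k+1})\\
&\ge A_{k+1}\ell(x_{k+1})-a_k\norm g_*r+\frac\sigma pr^p\\
&\ge A_{k+1}\ell(x_{k+1})-\frac1q\,\sigma^{-1/(p-1)}a_k^q\norm g_*^q .
\end{align*}

\noindent
Step 2: Deduce the rates. Condition \eqref{eq:progress} says that $\ell(x_{k+1})\ge f(y_{k+1})+Ms^{1/(p-1)}\norm g_*^q$. From $A_{k+1}\le cs(k+p)^p$ we get $a_k^p\le cs\,p^pA_{k+1}^{p-1}$, that is, $a_k^q\le p\,(csp)^{1/(p-1)}A_{k+1}$. Therefore
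\[
\E(k+1)-\E(k)\le-\Big[M-(p-1)\Big(\frac{cp}\sigma\Big)^{1/(p-1)}\Big]s^{1/(p-1)}A_{k+1}\norm{\nabla f(y_{k+1})}_*^q .
\]
The hypothesis on $c$ makes the bracket nonnegative, so $A_kf(y_k)\le\E(0)=D_\varphi(x^*,x_0)$. Under the strict hypothesis the bracket is positive, and Lemma~\ref{lem:tail} applies because $A_{k+1}\ge cs(k+1)^p$. \qed

\end{document}
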